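\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem*{thm-A}{Theorem A}
\newtheorem*{thm-B}{Theorem B}
\newtheorem*{thm-C}{Theorem C}
\newtheorem*{thm-D}{Theorem D}
\newtheorem*{corollary}{Corollary}
\newtheorem*{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{{\it Remark}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Sharp Decay Rates from Periodic Tests for Discrete-time Linear Switched Systems with a Common Non-strict Lyapunov Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

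\begin{abstract}
Let $\bS=\{S_1,\dotsc,S_K\}\subset\R^{d\times d}$, where $d,K\ge2$, satisfy $P-S_k^TPS_k\ge0$ for one positive-definite matrix $P$ and all $k$. Finitely many periodic switching signals are known to decide the absolute stability of such a system. We study the decay rate that such a test guarantees. Suppose that all signals of period at most $L$ give exponential decay at rate at least $\eps\in(0,1]$, and let $\gamma$ be the worst decay rate over all signals. With constants depending only on $d$ and $K$, we prove the following. (1) If $L\ge L_0$, then
\[
\gamma\ge c\,\eps^{2d-3}\min\{1,L\eps\}^2 .
\]
(2) For no fixed $L$ can the resulting exponent $2d-1$ of $\eps$ be lowered, even for pairs of matrices. (3) If $d=2$ or $K\ge3$, then the least possible $\gamma$ has exact order $L^2\eps^{2d-1}$ throughout the range $L_0\le L\le c/\eps$. (4) No semialgebraic lower bound for $\gamma$ is at least a constant times $\gamma^p$ on all systems with $P=I$ and $\gamma\le1$, if $p<d-\frac12$, or if $K\ge3$, $d\ge5$ and $p<2d-7$.
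\end{abstract}
\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec1}

\subsection{Motivations}
Let $\bS=\{S_1,\dotsc,S_K\}\subset\R^{d\times d}$, where $d,K\ge2$ and repetitions are allowed. Every switching signal $\sigma\colon\mathbb N\to\{1,\dotsc,K\}$ and every initial state $x_0\in\R^d$ determine an orbit
\begin{equation}\label{eq:sys}
x_n=S_{\sigma_n}x_{n-1},\qquad n\ge1 .
\end{equation}
We assume throughout that $\bS$ has a \emph{common non-strict Lyapunov matrix}, that is, a symmetric positive-definite $P$ with
\begin{equation}\label{eq:lyap}
P-S_k^TPS_k\ge0,\qquad 1\le k\le K .
\end{equation}
For a word $w=(w_1,\dotsc,w_n)$ of length $|w|=n$, put $S_w=S_{w_n}\dotsm S_{w_1}$. Writing $\rho$ for the spectral radius, define
\[
\gamma_L(\bS)=\min_{1\le|w|\le L}\frac{-\log\rho(S_w)}{|w|}
\qquad\text{and}\qquad
\gamma(\bS)=\inf_{L\ge1}\gamma_L(\bS).
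\]
These numbers lie in $[0,+\infty]$. The first is the worst decay rate among signals of period at most $L$, and $e^{-\gamma(\bS)}$ is the generalized spectral radius. By the Berger--Wang formula \cite{BW},
\begin{equation}\label{eq:BW}
e^{-\gamma(\bS)}=\lim_{n\to\infty}\max_{|w|=n}\|S_w\|^{1/n}=\inf_{n\ge1}\max_{|w|=n}\|S_w\|^{1/n}
\end{equation}
for any operator norm. So $\gamma(\bS)$ is the worst decay rate among all signals, and $\bS$ is absolutely stable exactly when $\gamma(\bS)>0$.

Under condition \eqref{eq:lyap} with $K=2$, Dai, Huang and Xiao \cite{DHX} proved that $\gamma_2(\bS)>0$ implies $\gamma(\bS)>0$ when $d=2$, and that $\gamma_8(\bS)>0$ does so when $d=3$, words of length $7$ being unnecessary. A finite test exists for all $d$ and $K$, by the theorem of Lagarias and Wang \cite{LW} on ellipsoidal norms. These criteria are qualitative. As is pointed out in \cite[\S1.5]{DHX}, the tested words need not realize $\gamma(\bS)$ when $\bS$ is stable. We ask how far the criteria can be made quantitative. In other words, we ask for the size of
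\begin{equation}\label{eq:F}
F_{d,K}(L,\eps)=\inf\left\{\gamma(\bS)\colon \bS\text{ satisfies \eqref{eq:lyap} and }\gamma_L(\bS)\ge\eps\right\},\qquad 0<\eps\le1 .
\end{equation}

The closest earlier estimate is Bochi's inequality \cite[Theorem~B]{Bochi}, for which Breuillard \cite{Bre} found explicit constants. It says that the joint spectral radius of a bounded set $\Sigma$ of $d\times d$ matrices is at most $C(d)\max_{j\le k(d)}\sup_{A\in\Sigma^j}\rho(A)^{1/j}$. Applied to the products of length $\lfloor L/k(d)\rfloor$, it gives
\begin{equation}\label{eq:Bochi}
\gamma(\bS)\ge\gamma_L(\bS)-C'(d)/L\qquad\text{for }L\ge k(d).
\end{equation}
This says nothing when $L\eps$ is small, which is the situation of any fixed test near the boundary of stability. Morris \cite{Mor} proved that periodic products approximate the joint spectral radius of a finite set faster than any power of $1/L$. His constants depend on the set, and so they give no bound for \eqref{eq:F}.

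\subsection{The decay rate guaranteed by a periodic test}
Our first result is a bound that is uniform in $\bS$, $L$ and $\eps$.

\begin{thm-A}
For all $d,K\ge2$ there are an integer $L_0=L_0(d,K)$ and a constant $c=c(d,K)>0$ with the following property. If $\bS$ satisfies condition \eqref{eq:lyap}, $L\ge L_0$, $0<\eps\le1$ and $\gamma_L(\bS)\ge\eps$, then
\[
\gamma(\bS)\ge c\,\eps^{2d-3}\min\{1,L\eps\}^2\ge c\,\eps^{2d-1}.
\]
For $d=2$ one can take $L_0=K$.
\end{thm-A}

Theorem~A is a quantitative form of the Lagarias--Wang theorem and, for $d=K=2$, of \cite[Theorem~C]{DHX}. The power $2d-1$ is familiar for a single dissipative matrix \cite{AAC}. The point here is that switching does not increase it, whatever the number of matrices. The main step is to apply the ascending chain condition to a system whose entries are indeterminates. This produces polynomial identities, and hence inequalities, that hold for all systems at once.

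\subsection{Optimality of the guaranteed rate}
For a single matrix the periodic test is exact. For two matrices the full loss in Theorem~A already occurs, however many periods are tested.

\begin{thm-B}
For each $d\ge2$ there are $c,C>0$ such that, whenever $L\ge1$ and $0<\eps\le c/L$, some pair $\bS=\{S_1,S_2\}\subset\R^{d\times d}$ satisfies \eqref{eq:lyap} with $P=I$ and
\[
\gamma_L(\bS)\ge\eps,\qquad \gamma(\bS)\le CL^{2d-2}\eps^{2d-1}.
\]
\end{thm-B}

In particular, systems that pass the two tests of \cite{DHX} with a small rate $\eps$ may decay only at rate $O(\eps^3)$ for $d=2$ and $O(\eps^5)$ for $d=3$. With a third matrix we also match the dependence on $L$.

\begin{thm-C}
For each $d\ge3$ there are $c,C>0$ such that, whenever $L\ge1$ and $0<\eps\le c/L$, some triple $\bS=\{S_1,S_2,S_3\}\subset\R^{d\times d}$ satisfies \eqref{eq:lyap} with $P=I$ and
\[
\gamma_L(\bS)\ge\eps,\qquad \gamma(\bS)\le\gamma_{L'}(\bS)\le CL^{2}\eps^{2d-1}\quad\text{for some }L'\le CL .
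\]
\end{thm-C}

Both constructions use the switching signal as a one-bit input to a long chain that is damped only at its far end. The idea of keeping many iterated integrals of such an input small comes from sigma-delta quantization of arbitrary order, due to Daubechies and DeVore \cite{DD}.

Write $a\asymp b$ if $a/b$ lies between two positive constants depending only on $d$ and $K$.

\begin{corollary}
Let $d=2$ and $K\ge2$, or let $d\ge3$ and $K\ge3$. There are $c,C>0$, depending only on $d$, such that for $0<\eps\le1$,
\[
F_{d,K}(L,\eps)\asymp
\begin{cases}
L^2\eps^{2d-1}&\text{if }L_0\le L\le c/\eps,\\
\eps&\text{if }L\ge C/\eps .
\end{cases}
\]
\end{corollary}

\begin{proof}
In the first range, combine Theorem~A with Theorem~B if $d=2$ and with Theorem~C if $d\ge3$, repeating a matrix if necessary. In the second range \eqref{eq:Bochi} gives $F_{d,K}\ge\eps/2$, and the choice $S_k=e^{-\eps}I$ gives $F_{d,K}\le\eps$.
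\end{proof}

Thus for $d,K\ge3$ and small $\eps$ there is a threshold. When $L$ grows from $c/\eps$ to $C/\eps$, the guaranteed rate jumps from order $\eps^{2d-3}$ to order $\eps$. There is no such jump in the plane.

\subsection{Limits of all algebraic criteria}
One might hope to do better by replacing the periodic test with another finite criterion. Let $\mathcal C_{d,K}$ be the set of $K$-tuples that satisfy \eqref{eq:lyap} with $P=I$. We call a semialgebraic function $f\colon\mathcal C_{d,K}\to\R$ a \emph{certificate of exponent} $p>0$ if, for some $c>0$,
\begin{equation}\label{eq:cert}
c\,\gamma(\bS)^p\le f(\bS)\le\gamma(\bS)\qquad\text{for all }\bS\in\mathcal C_{d,K}\text{ with }\gamma(\bS)\le1 .
\end{equation}
Natural candidates are $f=1-\hat\rho$, where $\hat\rho$ is the upper bound on the joint spectral radius given by norms of products of a fixed length, or by sum-of-squares Lyapunov functions of a fixed degree \cite{PJ}.

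\begin{thm-D}
Let $d,K\ge2$. Then the following three statements hold.
\begin{enumerate}
\item[(1)] There is a certificate of exponent $2d-1$.
\item[(2)] Every certificate has exponent $p\ge d-\frac12$.
\item[(3)] If $K\ge3$ and $d\ge5$, every certificate has exponent $p\ge2d-7$.
\end{enumerate}
\end{thm-D}

Kozyakin \cite{Koz} showed that the set of all absolutely stable pairs is not semialgebraic, and statement (2) uses his device of counting connected components. Ahmadi and Jungers \cite{AJ} gave related lower bounds for classes of Lyapunov functions. Those results concern the question of whether a system is stable. Inside $\mathcal C_{d,K}$ the stable systems do form a semialgebraic set, and Theorem~D shows that an obstruction persists for the decay rate.

\subsection{Outline}
We prove Theorem~A in Section~\ref{sec2}. Section~\ref{sec3} introduces the damped chain and its one-bit controls. These are used in Section~\ref{sec4} to prove Theorems~B and C, and in Section~\ref{sec5} to prove Theorem~D. Section~\ref{sec6} gives explicit examples in dimensions $2$ and $3$, and Section~\ref{sec7} records what remains open.

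Replacing $S_k$ by $P^{1/2}S_kP^{-1/2}$ changes no spectral radius. So from now on $P=I$, the symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and a \emph{contraction} is a matrix of norm at most $1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Switched systems that pass a periodic test}\label{sec2}
In this section we prove Theorem~A. We show that a slowly decaying orbit must often come close to one of finitely many lines. Two visits to the same line then produce a product with large spectral radius.

\subsection{Estimates for a single contraction}
The first lemma is of a classical kind. The extremal problem behind (1) was solved by Pt\'ak \cite{Ptak}, and (3) is a weak form of the resolvent estimate of Davies and Simon \cite{DS}, proved along their lines. We include short proofs with crude constants.

\begin{lem}\label{lem:one}
Let $M\in\mathbb C^{d\times d}$ be a contraction with $\rho(M)\le1-\eta$, where $0<\eta\le1$, and put $a_d=1/(d4^d)$.
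\begin{enumerate}
\item[(1)] $\|x\|^2-\|M^dx\|^2\ge a_d\,\eta^{2d-1}\|x\|^2$ for all $x\in\mathbb C^d$.
\item[(2)] If $M$ is real and $d\ge2$, there is a line $\ell\subset\R^d$ through $0$ such that
\[
\|x\|^2-\|M^dx\|^2\ge a_{d-1}\,\eta^{2d-3}\dist(x,\ell)^2\qquad\forall x\in\R^d .
\]
\item[(3)] $\|x\pm Mx\|\ge\eta\|x\|/(2d)$ for all $x\in\mathbb C^d$ and both signs.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), put $y_n=(I-M^*M)^{1/2}M^nx$. Then $\sum_{n\ge0}\|y_n\|^2=\|x\|^2$, and $\sum_{n<d}\|y_n\|^2$ equals $\delta:=\|x\|^2-\|M^dx\|^2$. Let $\chi(z)=\det(I-zM)$. By Cramer's rule, $\chi(z)\sum_ny_nz^n$ is a vector polynomial of degree less than $d$. The absolute values of the coefficients of $\chi$ sum to at most $2^d$. Hence the norms of the coefficients of this vector polynomial sum to at most $2^d\sum_{n<d}\|y_n\|\le2^d\sqrt{d\delta}$.

The Taylor coefficients of $1/\chi$ form a convolution of $d$ geometric sequences. Each of these has $\ell^1$-norm at most $\eta^{-1}$ and $\ell^2$-norm at most $\eta^{-1/2}$. Young's inequality now gives $\|x\|\le\eta^{-(d-1/2)}2^d\sqrt{d\delta}$, which is (1).

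For (2), take an $M$-invariant complex hyperplane $V$. Apply (1) to $M|_V$ and use $\|M^dx\|\le\|M^{d-1}x\|$. This shows that the form $G=I-(M^d)^*M^d$ is at least $a_{d-1}\eta^{2d-3}\|x\|^2$ on $V$. By the Courant--Fischer theorem, the second smallest eigenvalue of $G$ is at least $a_{d-1}\eta^{2d-3}$. As $G$ is real, symmetric and nonnegative, we may take for $\ell$ a real eigenline of its smallest eigenvalue.

For (3), let $R=(I\pm M)^{-1}$. Since $\operatorname{Re}\langle(I\pm M)v,v\rangle\ge0$ for all $v$, we have $R+R^*\ge0$. In a suitable orthonormal basis $R$ is upper triangular with $|R_{ii}|\le1/\eta$. For $i<j$ the $2\times2$ principal minors of $R+R^*$ give $|R_{ij}|^2\le4\operatorname{Re}R_{ii}\operatorname{Re}R_{jj}\le4/\eta^2$. So $\|R\|\le2d/\eta$.
\end{proof}

\subsection{Words that can be repeated at bounded cost}
For a word $w$, let $\Delta_w(x)=\|x\|^2-\|S_wx\|^2$ be the dissipation along $w$. We write $uv$ for the word $u$ followed by $v$, and $w^j$ for $j$ copies of $w$. A \emph{subword} always consists of consecutive letters.

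\begin{lem}\label{lem:pump}
There are an integer $N$ and a constant $C_1\ge1$, depending only on $d$ and $K$, such that every word of length $N$ has a nonempty subword $w$ with
\[
\Delta_{w^d}(x)\le C_1\Delta_w(x)\qquad\text{for all }\bS\in\mathcal C_{d,K}\text{ and all }x\in\R^d .
\]
\end{lem}

\begin{proof}
Let $X_1,\dotsc,X_K,Y_1,\dotsc,Y_K$ be $d\times d$ matrices whose entries are independent indeterminates, and let $\mathcal R$ be the polynomial ring over $\mathbb Q$ in these entries. For a word $w$, let $\mathcal O(w)\subset\mathcal R^{1\times d}$ be the submodule generated by the rows of the matrices
\begin{equation}\label{eq:rows}
Y_{w_j}X_{w_{j-1}}\dotsm X_{w_1},\qquad1\le j\le|w| .
\end{equation}
With $X_u$ defined like $S_u$, we have
\begin{equation}\label{eq:cocycle}
\mathcal O(uv)=\mathcal O(u)+\mathcal O(v)X_u .
\end{equation}
Call a word \emph{saturated} if it has the form $uvu$, with $u$ nonempty and $\mathcal O(uvu)=\mathcal O(u)$.

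We claim that for some $N$ every word of length $N$ has a saturated subword. Otherwise, by compactness, the signals with no saturated subword form a nonempty, closed, shift-invariant set. By Birkhoff's recurrence theorem this set contains a recurrent signal $\sigma$, that is, one in which every prefix occurs infinitely often. The modules of the prefixes of $\sigma$ form an ascending chain. By Hilbert's basis theorem the chain is constant from some nonempty prefix $u$ onwards. By recurrence, $\sigma$ has a prefix $uvu$. This prefix is saturated, a contradiction.

Let $uvu$ be saturated and put $w=uv$. By \eqref{eq:cocycle}, both $\mathcal O(w)$ and $\mathcal O(u)X_w$ lie in $\mathcal O(u)$. Since $\mathcal O(w^{j+1})=\mathcal O(w)+\mathcal O(w^j)X_w$, induction gives
\[
\mathcal O(w^d)\subset\mathcal O(u)\subset\mathcal O(w).
\]
So each row \eqref{eq:rows} for the word $w^d$ is a combination, with fixed polynomial coefficients, of the rows for $w$.

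Now substitute $X_k=S_k$ and $Y_k=(I-S_k^TS_k)^{1/2}$. All entries lie in $[-1,1]$, so these coefficients are bounded uniformly on $\mathcal C_{d,K}$. By telescoping, the dissipation along any word is the sum of the squares of its rows \eqref{eq:rows} applied to $x$. The Cauchy--Schwarz inequality gives the required bound for $w$. Only finitely many words $w$ are involved, so one constant serves for all of them.
\end{proof}

\begin{prop}\label{prop:lines}
There are integers $N,\nu\ge1$ and a number $b\in(0,1]$, depending only on $d$ and $K$, with the following property. Let $\bS\in\mathcal C_{d,K}$, $0<\eps\le1$ and $\gamma_N(\bS)\ge\eps$. Then there are $\nu$ lines through $0$ such that, for every orbit \eqref{eq:sys} and every $t_0\ge0$,
\[
b\,\eps^{2d-3}\dist(x_t,\ell)^2\le\|x_{t_0}\|^2-\|x_{t_0+N}\|^2
\]
for one of these lines $\ell$ and some integer $t\in[t_0,t_0+N)$. For $d=2$ one can take $N=1$ and $\nu=K$.
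\end{prop}

\begin{proof}
Take $N$ from Lemma~\ref{lem:pump}, and let $\nu=K+\dots+K^N$. For $1\le|w|\le N$ we have $\rho(S_w)\le e^{-\eps}\le1-\eps/2$. Let $\ell_w$ be the line given by Lemma~\ref{lem:one}(2) for $M=S_w$. Apply Lemma~\ref{lem:pump} to $(\sigma_{t_0+1},\dotsc,\sigma_{t_0+N})$, and let the resulting subword $w$ start with $\sigma_{t+1}$. Then
\[
a_{d-1}(\eps/2)^{2d-3}\dist(x_t,\ell_w)^2\le\Delta_{w^d}(x_t)\le C_1\Delta_w(x_t)\le C_1\left(\|x_{t_0}\|^2-\|x_{t_0+N}\|^2\right).
\]

If $d=2$, the smaller singular value $s$ of $S_k$ satisfies $s^2\le|\det S_k|\le\rho(S_k)^2\le1-\eps/2$. Hence $\|x\|^2-\|S_kx\|^2\ge\frac\eps2\dist(x,\ell_k)^2$, where $\ell_k$ is an eigenline for the largest eigenvalue of $S_k^TS_k$.
\end{proof}

\subsection{Closing a slowly decaying orbit}
The last step is a pigeonhole argument in the spirit of Elsner \cite{Els}, applied to the lines just found.

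\begin{proof}[Proof of Theorem~A]
Take $N,\nu,b$ from Proposition~\ref{prop:lines} and put $L_0=\nu N+N-1$. Then $L_0\ge N$, and $L_0=K$ when $d=2$. Let
\[
q=\left\lfloor\min\{L/L_0,\,1/\eps\}\right\rfloor\ge1,\qquad T=(\nu+1)qN .
\]
We have $qL_0\le L$ and $\min\{1,L\eps\}/(2L_0)\le q\eps\le1$.

Consider any orbit with $\|x_0\|=1$, and write $\|x_T\|^2=1-\delta$. Divide $[0,T)$ into $(\nu+1)q$ consecutive intervals of length $N$, and group them by their index modulo $q$. In one group the total dissipation is at most $\delta/q$. By Proposition~\ref{prop:lines}, each of the $\nu+1$ intervals of this group contains a time at which the orbit is within distance
\[
\omega=\left(\frac{\delta}{q\,b\,\eps^{2d-3}}\right)^{1/2}
\]
of one of the $\nu$ lines. Note that $\omega\ge\sqrt\delta\ge\delta$, since $qb\eps^{2d-3}\le1$. Two of these times, say $s<t$, correspond to the same line $\ell$. They satisfy
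\[
q\le qN-N+1\le t-s\le\nu qN+N-1\le L .
\]

The projections of $x_s$ and $x_t$ onto $\ell$ have lengths in $[1-\delta-\omega,1]$. So $\|x_s\pm x_t\|\le\delta+3\omega$ for one choice of sign. On the other hand $x_t=Mx_s$, where $M$ is a product of length $t-s$, and so $\rho(M)\le e^{-q\eps}\le1-q\eps/2$. Lemma~\ref{lem:one}(3) yields
\[
\frac{q\eps}{4d}(1-\delta)\le\delta+3\omega .
\]
Therefore $q\eps/(4d)\le2\delta+3\omega\le5\omega$, that is,
\[
\delta\ge\delta_0:=\frac{q\,b\,\eps^{2d-3}(q\eps)^2}{400d^2}.
\]
Thus every product of length $T$ has norm at most $e^{-\delta_0/2}$. By \eqref{eq:BW},
\[
\gamma(\bS)\ge\frac{\delta_0}{2T}=\frac{b\,\eps^{2d-3}(q\eps)^2}{800d^2(\nu+1)N}.
\]
Together with the lower bound for $q\eps$, this proves Theorem~A.
\end{proof}

\begin{remark}
Membership in a submodule of $\mathcal R^{1\times d}$ can be decided, and the coefficients can be found, with Gr\"obner bases. So admissible values of $L_0$ and $c$ are computable from $d$ and $K$.
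\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A damped chain driven by one-bit controls}\label{sec3}
From now on, subscripts on state vectors denote coordinates, and $e_1,e_2,\dotsc$ is the standard basis. Unless we say otherwise, constants and the word ``small'' depend only on the dimensions involved.

\subsection{The chain}
For $r\ge1$, let $U_r$ be the shift on $\R^r$, so that $U_re_j=e_{j+1}$ for $j<r$ and $U_re_r=0$. Put
\[
Z_r=U_r-U_r^T-e_re_r^T .
\]
Then $\|Z_r\|\le3$. Moreover $Z_r$ is Hurwitz. Indeed, if $Z_rv=\lambda v$ then $\operatorname{Re}\lambda\,\|v\|^2=-|v_r|^2$, and $v_r=0$ forces $v_{r-1}=\dots=v_1=0$ in turn.

If $A(t)-Z_d$ is skew-symmetric for all $t$, then the solutions of $\dot x=A(t)x$ obey
\begin{equation}\label{eq:energy}
\|x(0)\|^2-\|x(t)\|^2=2\int_0^tx_d(s)^2\,ds .
\end{equation}
In particular, for a constant $A$ of this kind and $h\ge0$, the matrix $e^{hA}$ is a contraction, and Taylor's formula gives
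\begin{equation}\label{eq:taylor}
\|e^{hA}-I\|\le h\|A\|,\qquad\|e^{hA}-I-hA\|\le h^2\|A\|^2 .
\end{equation}
Short words will be estimated with the following standard fact.

\begin{lem}\label{lem:norm}
For a Hurwitz matrix $A$ there is an operator norm $\|\cdot\|_A$ such that, for every sufficiently small $\beta>0$,
\begin{enumerate}
\item[(1)] $\|I+tA+E\|_A\le e^{-\beta t}$ whenever $0<t\le\beta$ and $\|E\|\le\beta t$;
\item[(2)] $\|I+E\|_A\le e^{\|E\|/\beta}$ for all $E$.
\end{enumerate}
\end{lem}

\begin{proof}
Use the norm defined by the positive-definite solution $G$ of $A^TG+GA=-I$. There are $c,C>0$ such that $\|I+tA\|_A\le1-ct$ for $0<t\le c$, and $\|E\|_A\le C\|E\|$ for all $E$. Any $\beta\le\min\{c/(1+C),1/C\}$ will do.
\end{proof}

\subsection{Keeping the end of the chain at rest}
A \emph{control of step $h$} is a function with values in $\{1,-1\}$ that is constant on each interval $[ih,(i+1)h)$ of its domain. The next lemma is a block version of a sigma-delta scheme \cite{DD}, in a form that tolerates perturbations.

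\begin{lem}\label{lem:bit}
For each $r\ge1$ there are an integer $n$ and numbers $\kappa,\eta\in(0,1]$ with the following property. Let $0<H\le\eta$, $\alpha>0$ and $D=\alpha\diag(H,H^2,\dotsc,H^r)$. For a measurable input $g$, consider
\begin{equation}\label{eq:z}
\dot z=Z_rz+\alpha g(t)e_1\quad(0\le t\le H),\qquad\|D^{-1}z(0)\|\le\kappa .
\end{equation}
\begin{enumerate}
\item[(1)] If $|g|\le3$, then $\|D^{-1}z(t)\|\le C_0:=2e^3$ on $[0,H]$.
\item[(2)] Given $z(0)$ and $\mu\in[-\frac12,\frac12]$, there is a control $u$ of step $H/n$ on $[0,H)$, taking both values, such that $\|D^{-1}z(H)\|\le\kappa/2$ for every $g$ with $|g-u-\mu|\le\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\zeta(s)=D^{-1}z(Hs)$, and regard $g$ and $u$ as functions of $s\in[0,1]$. Then
\[
\zeta'=\left(U_r-H^2U_r^T-He_re_r^T\right)\zeta+g\,e_1 .
\]
If $|g|\le3$ then $\|\zeta'\|\le3(\|\zeta\|+1)$, and Gronwall's inequality gives (1).

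For (2), let $v(s)=e^{(1-s)U_r}e_1$. Its coordinates $(1-s)^{j-1}/(j-1)!$ are linearly independent, so $\Gamma=\int_0^1vv^T\,ds$ is invertible. The function
\[
\bar u(s)=-\mu-v(s)^T\Gamma^{-1}e^{U_r}\zeta(0)
\]
satisfies $e^{U_r}\zeta(0)+\int_0^1(\bar u+\mu)v\,ds=0$. Fix $\kappa$ so small that always $|\bar u|\le\frac34$.

We define $u$ step by step, writing $E(s)=\int_0^s(u-\bar u)$. On $[i/n,(i+1)/n)$, let $u=-1$ if $E(i/n)\ge0$, and let $u=1$ otherwise. On this interval $E$ decreases in the first case and increases in the second, by at most $2/n$. Hence $|E|\le2/n$ on $[0,1]$, and integration by parts gives $\int_0^1(u-\bar u)v\,ds=O(1/n)$. A constant $u$ would give $|E(1)|\ge\frac14$, so $u$ takes both values if $n>8$.

If $|g-u-\mu|\le\eta$, then (1) applies. By variation of constants,
\[
\zeta(1)=e^{U_r}\zeta(0)+\int_0^1(u+\mu)v\,ds+O(H+\eta)=O(1/n+\eta),
\]
with constants depending only on $r$. It remains to take $n$ large and $\eta$ small.
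\end{proof}

We next feed a weak control into the middle of the chain. For $2\le m<d$ and $\tau>0$, put
\begin{equation}\label{eq:B}
B_u=Z_d+8\tau u\left(e_{m+1}e_1^T-e_1e_{m+1}^T\right),\qquad u=\pm1 .
\end{equation}
For a time $\tau$, the control can cancel the effect of the first $m$ coordinates on the others.

\begin{lem}\label{lem:track}
Let $r=d-m$, and take $n,\eta$ from Lemma~\ref{lem:bit}. Let $0<\tau\le\eta/8$, let $k\ge1/\eta$ be an integer, and put $H=\tau/k$. Then there is a control $u$ of step $H/n$ such that the solution of $\dot x=B_{u(t)}x$, $x(0)=e_1$, satisfies
\[
|x_{m+j}(t)|\le8C_0\tau H^j\quad(1\le j\le r),\qquad1-\|x(t)\|^2\le128C_0^2\tau^3H^{2r}
\]
for all $t\in[0,\tau]$.
\end{lem}

\begin{proof}
Put $\alpha=8\tau\le1$. Whatever the control, $\|B_u\|\le4$ and $\|x\|\le1$, so $\|\dot x\|\le4$. The vector $z=(x_{m+1},\dotsc,x_d)$ solves the equation in \eqref{eq:z} with $g=x_m/\alpha+ux_1$, and $z(0)=0$.

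On the interval $[iH,(i+1)H]$, where $0\le i<k$, take $\mu=x_m(iH)/\alpha$. Since $x_m(0)=0$ and $x_1(0)=1$, we have
\[
|\mu|\le\frac{4\tau}{\alpha}=\frac12,\qquad|g-u-\mu|\le\frac{4H}{\alpha}+4\tau=\frac1{2k}+4\tau\le\eta ,
\]
again whatever the control. So Lemma~\ref{lem:bit}(2) can be applied on the $k$ intervals in succession. Lemma~\ref{lem:bit}(1) then gives the first bound, and \eqref{eq:energy} gives the second.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Slow decay that short periods do not detect}\label{sec4}

\subsection{Pairs of matrices}
Define
\begin{equation}\label{eq:A}
A_u=(0\oplus Z_{d-1})+u\left(e_2e_1^T-e_1e_2^T\right),\qquad u=\pm1 .
\end{equation}
Then $A_1=Z_d$, and $A_{-1}$ is conjugate to $Z_d$ by a change of sign of the first coordinate. We sample the two flows with very different steps, so that a short word cannot balance them.

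\begin{proof}[Proof of Theorem~B]
Take $n,\kappa,\eta$ from Lemma~\ref{lem:bit} with $r=d-1$. Take $\beta\le1$ from Lemma~\ref{lem:norm} for $Z_d$, and fix an integer $Q\ge6/\beta^2$. Put
\[
q=QL,\qquad h=q\eps/\beta,\qquad H=nh,\qquad S_1=e^{hA_1},\qquad S_2=e^{(h/q)A_{-1}} .
\]
Both matrices are contractions. Since $L\eps\le c$, the choice of $c$ makes $H$ as small as we wish.

\emph{Short words.} By \eqref{eq:taylor} and Lemma~\ref{lem:norm}, $\|S_1\|_{Z_d}\le e^{-\beta h}$ and $\|S_2\|_{Z_d}\le e^{3h/(\beta q)}$. If $|w|\le L$ and $w$ contains the letter $1$, then
\[
\rho(S_w)\le\exp\left(-\beta h+\frac{3h}{\beta Q}\right)\le e^{-\beta h/2}\le e^{-L\eps}.
\]
Also $\rho(S_2)=\rho(S_1)^{1/q}\le e^{-\eps}$. Hence $\gamma_L(\bS)\ge\eps$.

\emph{A slow orbit.} Write $x=(y,z)\in\R\times\R^{d-1}$. The equation $\dot x=A_ux$ reads
\[
\dot y=-uz_1,\qquad\dot z=Z_{d-1}z+uy\,e_1 .
\]
Let $D=\diag(H,\dotsc,H^{d-1})$, and consider the cone
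\[
\mathcal V=\left\{(y,z)\colon y>0,\ \|D^{-1}z\|\le\kappa y\right\}.
\]
We claim that for each $x(0)\in\mathcal V$ some control of step $h$ on $[0,H)$, taking both values, gives
\begin{equation}\label{eq:block}
x(H)\in\mathcal V\qquad\text{and}\qquad\|x(H)\|^2\ge\left(1-2C_0^2H^{2d-1}\right)\|x(0)\|^2 .
\end{equation}
By homogeneity assume $y(0)=1$, so that $1\le\|x(0)\|\le2$. Choose $u$ by Lemma~\ref{lem:bit}(2) with $\alpha=1$ and $\mu=0$. The actual input is $g=uy$, and $|g|\le\|x(0)\|\le2$. Lemma~\ref{lem:bit}(1) gives $|z_j|\le C_0H^j$. Hence
\[
|g-u|=|y-1|\le C_0H^2\le\min\{\eta,\tfrac12\}.
\]
Therefore $\|D^{-1}z(H)\|\le\kappa/2\le\kappa y(H)$. The norm bound in \eqref{eq:block} follows from \eqref{eq:energy} and $|z_{d-1}|\le C_0H^{d-1}$. This proves the claim.

A step with $u=1$ is the matrix $S_1$, and a step with $u=-1$ is $S_2^q$. So the passage from $x(0)$ to $x(H)$ is given by a word of length at least $q$. Start from $e_1\in\mathcal V$ and repeat \eqref{eq:block} indefinitely. By \eqref{eq:BW},
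\[
\gamma(\bS)\le-\frac1{2q}\log\left(1-2C_0^2H^{2d-1}\right)=O\left(\frac{(L\eps)^{2d-1}}{L}\right).
\]
This proves Theorem~B.
\end{proof}

\subsection{Triples of matrices}
We now let the first two coordinates turn freely through a small angle $\tau$, while two matrices keep the rest of the chain nearly at rest. A third matrix turns the state back. It damps all directions but the one reached at time $\tau$, so it is costly to apply it too early.

\begin{proof}[Proof of Theorem~C]
The matrix
\[
W=\begin{pmatrix}0&1\\-1&-1\end{pmatrix}\oplus(-I_{d-2})
\]
is Hurwitz. Take $\beta\le1$ as in Lemma~\ref{lem:norm} for both $Z_d$ and $W$. Take $n,\eta$ from Lemma~\ref{lem:bit} with $r=d-2$, and fix an integer $Q\ge\max\{1/\eta,\,1+4/\beta^2\}$. Put
\[
h=\eps/\beta,\qquad H=nh,\qquad k=QL,\qquad\tau=kH .
\]
Since $L\eps\le c$, the choice of $c$ makes $\tau$ as small as we wish. With $m=2$ in \eqref{eq:B}, let
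\[
S_1=e^{hB_1},\qquad S_2=e^{hB_{-1}} .
\]

Let $x(t)$ be the solution given by Lemma~\ref{lem:track}. Then $x(\tau)=S_{w^*}e_1$ for a word $w^*$ of length $nk$ in the letters $1,2$. Since $\dot x=Z_de_1+O(\tau)=e_2+O(\tau)$ on $[0,\tau]$, we have
\[
\xi:=x(\tau)/\|x(\tau)\|=e_1+\tau e_2+O(\tau^2).
\]
Write $\xi=e_1\cos\theta+e\sin\theta$, where $e\perp e_1$ is a unit vector, $e=e_2+O(\tau)$ and $\theta=\tau+O(\tau^2)$. The rotation $R=\exp\left(\theta(e_1e^T-e\,e_1^T)\right)$ sends $\xi$ to $e_1$. Define
\[
S_3=R\left(I-\tau(I-\xi\xi^T)\right).
\]
This is a contraction, $S_3\xi=e_1$, and $S_3=I+\tau W+O(\tau^2)$.

\emph{A slow periodic orbit.} We have $S_3S_{w^*}e_1=\|x(\tau)\|\,e_1$. With $L'=nk+1$, Lemma~\ref{lem:track} gives
\[
\gamma_{L'}(\bS)\le\frac{-\log\|x(\tau)\|}{L'}=O\left(\frac{\tau^3H^{2d-4}}{k}\right)=O\left(k^2H^{2d-1}\right)=O\left(L^2\eps^{2d-1}\right).
\]

\emph{Short words.} For $i=1,2$, \eqref{eq:taylor} gives $\|S_i-I-hZ_d\|\le8\tau h+16h^2\le\beta h$. So $\|S_i\|_{Z_d}\le e^{-\beta h}=e^{-\eps}$, and $\rho(S_w)\le e^{-\eps|w|}$ for every word without the letter $3$.

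For the other words use $\|\cdot\|_W$. We have $\|S_3\|_W\le e^{-\beta\tau}$, and $\|S_i\|_W\le e^{4h/\beta}$ for $i=1,2$. If $|w|\le L$ and $w$ contains the letter $3$, then, as $\tau\ge QLh$,
\[
\rho(S_w)\le\exp\left(-\beta QLh+4Lh/\beta\right)\le e^{-\beta Lh}=e^{-L\eps}.
\]
Hence $\gamma_L(\bS)\ge\eps$, and Theorem~C is proved.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Semialgebraic estimates of the decay rate}\label{sec5}
We use the following facts of real algebraic geometry \cite[Chapters~2 and 9]{BCR}. Projections and closures of semialgebraic sets are semialgebraic. The fibres of a semialgebraic family have a bounded number of connected components. A semialgebraic set has the same dimension as its Zariski closure, and it contains a smooth manifold of that dimension.

Our examples contain a matrix of rank one.

\begin{lem}\label{lem:rankone}
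Let $\bS=\bS'\cup\{e_1\xi^T\}$, where $\bS'$ is a finite set of contractions and $\|\xi\|=1$. Then
\[
\gamma(\bS)=\min\left\{\gamma(\bS'),\ \inf_w\frac{-\log|\xi^TS_we_1|}{|w|+1}\right\},
\]
where $w$ runs over all words in $\bS'$, including the empty word.
\end{lem}

\begin{proof}
Up to a cyclic permutation, a product containing $e_1\xi^T$ is a product of matrices $e_1\xi^TS_w$. Its spectral radius is the product of the corresponding numbers $|\xi^TS_we_1|$.
\end{proof}

\subsection{The upper bound, and the lower bound for pairs}

\begin{proof}[Proof of Theorem~D(1)]
The function $\eps(\bS)=1-\max_{1\le|w|\le L_0}\rho(S_w)^{1/|w|}$ is semialgebraic, and $0\le\eps(\bS)\le\min\{1,\gamma_{L_0}(\bS)\}$. By Theorem~A, $f=c\,\eps^{2d-1}$ is at most $\gamma$. If $\gamma\le1$, then $\eps\ge1-e^{-\gamma}\ge\gamma/2$. So $f$ satisfies \eqref{eq:cert} with $p=2d-1$.
\end{proof}

\begin{proof}[Proof of Theorem~D(2)]
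By repeating a matrix we may assume $K=2$. Suppose that $f$ is a certificate of exponent $p<d-\frac12$.

Let $x(t)=e^{tZ_d}e_1$, let $\xi(t)=x(t)/\|x(t)\|$, and let $\psi(t)$ be the second coordinate of $\xi(t)$. Then $\psi(0)=0$ and $\psi'(0)=1$. Fix $t_0>0$ with $\psi'\ge\frac12$ on $[0,t_0]$. Since $x_d(t)=t^{d-1}/(d-1)!+O(t^d)$, formula \eqref{eq:energy} shows that $1-\|x(t)\|=O(t^{2d-1})$ and that $\|x(t)\|<1$ for all $t>0$. As $Z_d$ is Hurwitz, there is $a>0$ such that $\|x(t)\|\le e^{-at}$ for $t\ge t_0$ and $\rho(e^{tZ_d})\le e^{-at}$ for $t\ge0$.

Fix an integer $k\ge1$, and let $h\le t_0/k$ be small in terms of $k$. For a unit vector $\xi$ put
\[
M=e^{hZ_d},\qquad\bS_\xi=\{M,e_1\xi^T\}.
\]
Note that $\gamma(\bS_\xi)\le-\log\rho(M)\le1$. By Lemma~\ref{lem:rankone}, with a constant $C_k$ independent of $h$,
\begin{equation}\label{eq:low}
f(\bS_\xi)\le\gamma(\bS_\xi)\le C_kh^{2d-1}\qquad\text{for }\xi=\xi(jh),\quad0\le j\le k .
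\end{equation}

Now let $\xi$ be any unit vector whose second coordinate is $\psi((i+\frac12)h)$, where $0\le i<k$. If $jh\le t_0$, then
\[
-\log|\xi^TM^je_1|\ge1-|\xi^T\xi(jh)|=\tfrac12\min_\pm\|\xi\pm\xi(jh)\|^2\ge\tfrac18h^2\left(j-i-\tfrac12\right)^2 .
\]
If $jh>t_0$, the left side is at least $ajh$. Dividing by $j+1$ and using Lemma~\ref{lem:rankone}, we get $\gamma(\bS_\xi)\ge c_kh^2$ with $c_k>0$ independent of $h$. Since $2p<2d-1$, it follows from \eqref{eq:cert} that $f(\bS_\xi)>C_kh^{2d-1}$ for small $h$.

Thus, for $s=C_kh^{2d-1}$, the set $\{\xi\colon\|\xi\|=1,\ f(M,e_1\xi^T)\le s\}$ contains the $k+1$ points in \eqref{eq:low} and misses $k$ parallel hyperplanes that separate them. So it has at least $k+1$ connected components. These sets are fibres of one semialgebraic family with parameters $(M,s)$, and $k$ is arbitrary. This is a contradiction.
\end{proof}

\subsection{The lower bound for triples}
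With a third matrix, a certificate that is too accurate would define a transcendental curve.

\begin{proof}[Proof of Theorem~D(3)]
We may assume $K=3$. Suppose that $f$ is a certificate of exponent $p<2d-7$. Take $m=4$ in \eqref{eq:B}, take $n,\eta$ from Lemma~\ref{lem:bit} with $r=d-4$, and take $\beta$ from Lemma~\ref{lem:norm} for $Z_d$. Fix $\tau=\min\{\eta/8,\beta/16\}$, so that $B_1$ and $B_{-1}$ are fixed matrices. Put
\[
\Omega=U_4-U_4^T,\qquad\phi(t)=(e^{t\Omega}e_1,0)\in\R^4\times\R^{d-4}.
\]
For any control, the first four coordinates $y$ of a solution of $\dot x=B_ux$ satisfy
\begin{equation}\label{eq:y}
\|\dot y-\Omega y\|\le2|x_5| .
\end{equation}

For a constant $C_2$ chosen below, let $\mathcal E$ be the set of pairs $(h,\xi)$, with $0<h\le\beta/32$ and $\|\xi\|=1$, for which there exist contractions $S_1,S_2$ such that
\begin{equation}\label{eq:E}
\|S_1-I-hB_1\|\le16h^2,\quad\|S_2-I-hB_{-1}\|\le16h^2,\quad f(S_1,S_2,e_1\xi^T)\le C_2h^{2d-7}.
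\end{equation}
Both $\mathcal E$ and $\Lambda=\{\xi\colon(0,\xi)\in\overline{\mathcal E}\}$ are semialgebraic. We will show that
\begin{equation}\label{eq:Lambda}
\phi([\tau/2,\tau])\subset\Lambda\subset\{\pm\phi(t)\colon t\ge0\}.
\end{equation}

For the first inclusion, fix $t\in[\tau/2,\tau]$. Let $h=\tau/(nk)$ with $k\to\infty$, let $S_1=e^{hB_1}$ and $S_2=e^{hB_{-1}}$, and let $x$ be the solution given by Lemma~\ref{lem:track}. Put $j=\lceil t/h\rceil\le nk$ and $\xi=x(jh)/\|x(jh)\|$. Since $x_5,\dotsc,x_d$ are $O(h)$, \eqref{eq:y} shows that $\xi\to\phi(t)$. Moreover $1-\|x(jh)\|=O(h^{2d-8})$ and $j\ge\tau/(2h)$. By Lemma~\ref{lem:rankone}, the triple $\{S_1,S_2,e_1\xi^T\}$ has $f\le\gamma\le C_2h^{2d-7}$ for large $k$, with $C_2$ depending only on $d$. This fixes $C_2$. The other two conditions in \eqref{eq:E} follow from \eqref{eq:taylor}. So $\phi(t)\in\Lambda$.

For the second inclusion, take a sequence in $\mathcal E$ along which $h\to0$ and $\xi\to\xi_*$, together with matrices as in \eqref{eq:E}. The triples have $\gamma\le-\log\rho(S_1)=O(h)$, so \eqref{eq:cert} applies. As $p<2d-7$, it gives $\gamma=o(h)$. On the other hand $\|S_i-I-hZ_d\|\le8\tau h+16h^2\le\beta h$ for $i=1,2$. By Lemma~\ref{lem:norm},
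\begin{equation}\label{eq:fast}
\|S_w\|\le Ce^{-\beta h|w|}\qquad\text{for all words }w\text{ in the letters }1,2 .
\end{equation}
So Lemma~\ref{lem:rankone} provides such words $w$ with
\[
-\log|\xi^TS_we_1|\le(\gamma+h^2)(|w|+1)=o(h)\,(|w|+1).
\]
By \eqref{eq:fast}, $h|w|$ is bounded. Hence $|\xi^TS_we_1|\to1$, and we may assume that $h|w|\to T$.

Let $u$ be the control of step $h$ coded by $w$, continued by the value $1$. Let $x$ solve $\dot x=B_ux$ with $x(0)=e_1$. All the factors are contractions, so \eqref{eq:taylor} and \eqref{eq:E} give
\[
\|x(h|w|)-S_we_1\|\le32h^2|w|\to0 .
\]
By the Arzel\`a--Ascoli theorem we may assume that these solutions converge, uniformly on bounded intervals, to a function $\bar x$. Then $\bar x(T)=\pm\xi_*$. If $T=0$, this says $\xi_*=\pm\phi(0)$. If $T>0$, then \eqref{eq:energy} gives $\bar x_d=0$ on $[0,T]$. The equations for the coordinates of index at least $6$ do not involve $u$, so they hold for $\bar x$. Going down the chain, they show that $\bar x_j=0$ on $[0,T]$ for all $j\ge5$. Now \eqref{eq:y} gives $\bar x(T)=\phi(T)$. This proves \eqref{eq:Lambda}.

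The second inclusion shows that $\dim\Lambda\le1$. However, $\Omega$ is skew-symmetric with characteristic polynomial $\lambda^4+3\lambda^2+1$, so its two frequencies have the irrational ratio $(3+\sqrt5)/2$. The vector $e_1$ is cyclic for $\Omega$, so $\phi(\R)$ is dense in a two-dimensional torus. A polynomial that vanishes on $\Lambda$ vanishes on $\phi([\tau/2,\tau])$, hence on $\phi(\R)$ by analyticity, and hence on this torus. So the Zariski closure of $\Lambda$ has dimension at least $2$. This contradiction completes the proof of Theorem~D.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec6}
For the two tests of \cite{DHX}, the loss can be seen on explicit words. In the first two examples $h>0$ tends to $0$.

\begin{example}
Let $d=2$, $S_1=e^{2hZ_2}$ and $S_2=e^{hZ_2^T}$. Then $\rho(S_1)=e^{-h}$, $\rho(S_2)=e^{-h/2}$, and
\[
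S_1S_2=I+h\begin{pmatrix}0&-1\\1&-3\end{pmatrix}+O(h^2).
\]
So $\gamma_2(\bS)=\frac{3-\sqrt5}{4}h+O(h^2)$. On the other hand $S_2^2=S_1^T$, and so $\rho(S_2^2S_1)=\|S_1\|^2$. The solution of $\dot x=Z_2x$ with $x(0)=(1,-h)^T$ has $x_2(t)=t-h+O(h^2)$ on $[0,2h]$. By \eqref{eq:energy}, $\|S_1\|^2\ge1-\frac43h^3+O(h^4)$. Therefore $\gamma(\bS)\le\frac49h^3+O(h^4)$. By Theorem~A, $\gamma(\bS)$ has exact order $h^3$.
\end{example}

\begin{example}
Let $d=3$, so that \eqref{eq:A} reads
\[
A_u=\begin{pmatrix}0&-u&0\\u&0&-1\\0&1&-1\end{pmatrix},
\]
and let $S_1=e^{hA_1}$ and $S_2=e^{(h/8)A_{-1}}$. A nonempty word with $i$ letters $1$ and $j$ letters $2$ has product $I+h(iA_1+\frac j8A_{-1})+O(h^2)$. The matrix in parentheses is Hurwitz unless $j=8i$, by the argument used for $Z_r$. That equality needs at least nine letters. So $\gamma_8(\bS)\ge ch$ for some $c>0$, and $\bS$ is absolutely stable by \cite[Theorem~D]{DHX}.

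Consider the product $M=S_1S_2^{16}S_1$, which corresponds to the control $1,-1,-1,1$ of step $h$. The first and second primitives of this control vanish at times $0$ and $4h$. So the solution starting at $e_1$ has $x_3=O(h^2)$ throughout, while $x_2(4h)$ and $x_3(4h)$ are $O(h^3)$. Also $M^T=JMJ$ for $J=\diag(1,-1,1)$. Together with \eqref{eq:energy}, this gives the block form
\[
M=\begin{pmatrix}1+O(h^5)&O(h^3)\\O(h^3)&M'\end{pmatrix},\qquad M'=I+4hZ_2+O(h^2).
\]
For real $\lambda$ with $|\lambda-1|\le h^2$ we have $\|(\lambda I-M')^{-1}\|=O(1/h)$. So the Schur complement of $\lambda I-M'$ in $\lambda I-M$ is $\lambda-1+O(h^5)$, and it vanishes at some $\lambda=1+O(h^5)$. Hence $\gamma(\bS)\le\gamma_{18}(\bS)=O(h^5)$.
\end{example}

\begin{example}
A standard rank-one construction shows that the value $L_0=K$ for $d=2$ cannot be reduced. Let $v^{(k)}\in\R^2$ be the unit vector at angle $k\pi/K$, and let $S_k=v^{(k+1)}(v^{(k)})^T$ for $1\le k\le K$. Then $\rho(S_w)=1$ exactly when each letter of $w$ is followed, cyclically, by its successor modulo $K$. So $\gamma_{K-1}(\bS)>0$, while $\gamma(\bS)=0$.
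\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec7}
Under condition \eqref{eq:lyap}, a periodic test of fixed and sufficient length determines the decay rate up to the power $2d-1$, and no test of fixed length achieves a smaller power. For $K\ge3$ and $d\ge5$, no semialgebraic criterion can lower this power by more than $6$.

Our proof gives no explicit value of $L_0$ for $d\ge3$. In particular, we have not shown that the words of length at most $8$ used in \cite{DHX} already achieve the exponent $5$ for pairs in $\R^{3\times3}$. The least exponent of a semialgebraic certificate is also not determined exactly.

Finally, for pairs with $d\ge3$, Theorems~A and B agree in $\eps$ but not in $L$. They give
\[
c\,L^2\eps^{2d-1}\le F_{d,2}(L,\eps)\le C\,L^{2d-2}\eps^{2d-1}\qquad\text{for }L_0\le L\le c/\eps .
\]
The third matrix in Theorem~C has the task of returning the state to its starting point, and we do not know whether two matrices can imitate it.

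\begin{problem}
Let $d\ge3$. Find the order of $F_{d,2}(L,\eps)$, uniformly in the range $L_0\le L\le c/\eps$.
\end{problem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
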